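# Partitions Meet Control Theory: The Sample Complexity of Unmixing Stable Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakshi, Liu, Moitra and Yau learn a mixture of $k$ linear dynamical systems in time polynomial in $1/\gamma$, where $\gamma$ measures the linear independence of the Markov parameters. For stable systems with a fixed number of inputs and outputs, however, $\gamma$ is always exponentially small in $k$. We ask how many trajectories a typical stable mixture really requires. For smoothed systems with $p$ inputs, $m$ outputs and decay rate $\rho$, observed through short trajectories, the answer is
$$\exp\Big(\Big(\frac{3\log(1/\rho)}{\pi^2mp}+o(1)\Big)\log^2k\Big).$$
We prove matching upper and lower bounds, determine how the exponent falls as trajectories get longer, and give a spectral algorithm whose exponent is twice the optimal one. The constant comes from the Hardy–Ramanujan formula: the moments that can be estimated from the data are indexed by integer partitions.

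## 1 Introduction

We consider $k$ unknown linear dynamical systems (LDS's), each with $p$ inputs and $m$ outputs. System $i$ obeys
$$x_{t+1}=A_ix_t+B_iu_t+\eta_t,\qquad y_t=C_ix_t+D_iu_t+z_t, \tag{1}$$
where $\eta_t$ and $z_t$ are noise. We see $N$ input-output trajectories of length $\ell$, with no record of which system produced each one.

Bakshi, Liu, Moitra and Yau [BLMY23] showed that the systems can be learned even when the trajectories cannot be clustered. Their main hypothesis, *joint non-degeneracy*, asks that the $k$ impulse responses be linearly independent with margin $\gamma$. They point out that the hypothesis holds generically.

*But how large is the margin?* A stable system forgets its inputs at a geometric rate $\rho<1$. Some combination of $k$ impulse responses vanishes on the first $k/(mp)$ lags or so, and what remains has size about $\rho^{k/(mp)}$. So for a large population of stable systems, the bound of [BLMY23] is exponential in $k$ however generic the systems are. This leaves open whether such a population is hard to learn.

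We answer this for smoothed systems, in which each early Markov parameter carries some randomness at its own scale. Write $\beta=\log(1/\rho)$.

1. **A sharp threshold.** To leading order, the largest number $k$ of systems that can be learned satisfies
$$\log k=\frac{mp}{8\beta}\log^2\ell+\pi\sqrt{\frac{mp\,\log N}{3\beta}}. \tag{2}$$
Every smoothed stable mixture can be learned up to this threshold. If the components share a noise covariance, no method can learn the mixture beyond it (Theorem 2.5). For short trajectories, this replaces $N=e^{\Omega(k)}$ by $N=k^{\Theta(\log k)}$.

2. **An algorithm.** A spectral method succeeds with the square of the optimal number of trajectories, up to lower-order terms, and spends $\mathrm{poly}(k)$ time on each (Theorem 2.6).

3. **Genericity does not give polynomial sample complexity.** Even when the noise covariances differ, *every* smoothed stable mixture requires $k^{\Omega(\log k)}$ short trajectories (Theorem 2.7).

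The two terms of (2) have different origins. The first counts the systems that a single trajectory can tell apart. The second counts moments. A product of Markov parameters at lags $j_1,\dots,j_q$ has size $\rho^{j_1+\dots+j_q}$, so $N$ trajectories reveal its average when $j_1+\dots+j_q\le(\log N)/(2\beta)$. These products are indexed by partitions. We show that, on a logarithmic scale, each such moment pays for one system.

## 2 Formal Setup and Assumptions

As in [BLMY23], the vectors $x_0,u_t,\eta_t,z_t$ in (1) are independent standard Gaussians. The state dimensions are arbitrary.

**Definition 2.1 (Mixture of LDS's).** A sample from $w_1\mathcal L_1+\dots+w_k\mathcal L_k$ is a trajectory $(u_t,y_t)_{0\le t<\ell}$ of system $\mathcal L_i$, where the hidden index $i$ has probability $w_i$. The *Markov parameters* of a system are $X_0=D$ and $X_j=CA^{j-1}B$ for $j\ge1$, and $j$ is the *lag* of $X_j$. A sequence $(\hat X_j)$ *recovers the system to accuracy* $\epsilon$ if $\|\hat X_j-X_j\|\le\epsilon$ for all $j\ge0$.

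Throughout, $m$, $p$ and $\rho\in(0,1)$ are fixed and $k\to\infty$. We write
$$d=mp,\qquad\beta=\log(1/\rho),\qquad\lambda=\log k.$$
The parameter $\kappa$ satisfies $2\le\kappa\le\lambda$. The learner knows $k$, $\rho$ and $\kappa$.

### 2.1 Assumptions for Learnability

**Definition 2.2 (Stability).** A system is *stable* if $\|CA^j\|\le\kappa\rho^j$ and $\|X_j\|\le\kappa\rho^j$ for all $j\ge0$.

Joint non-degeneracy with margin $\gamma$ and window $s$ means that $\|\sum_ic_i[X_{i,0},\dots,X_{i,s}]\|_F\ge\gamma$ for every unit vector $c$.

**Claim 2.3.** *For any $k$ stable systems and any window, $\gamma=O(\kappa\sqrt k\,\rho^{k/d})$.*

*Proof.* The first $\lfloor(k-1)/d\rfloor$ Markov parameters have fewer than $k$ entries, so some unit $c$ cancels them all. Stability bounds the rest. ∎

**Definition 2.4 (Smoothed Stable Mixture).** A random mixture is *smoothed and stable* if the following hold.

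- **Weights:** the $w_i$ are deterministic and at least $k^{-10}$.
- **Stability:** the systems are independent and almost surely stable.
- **Smoothness:** for each system, list the entries of $\rho^{-j}X_j$ for $1\le j\le s_0=\lceil\lambda^{1.2}\rceil$ in order of lag. Given the earlier entries, each has density at most $\kappa$.

The mixture has *common noise* if the covariance of the outputs given the inputs is the same deterministic matrix for all systems.

For example, let $A$ be $\rho$ times the block shift on $(\mathbb R^m)^{s_0}$ and let $C=[I\ 0\cdots0]$. Let $D=0$, and let $B$ have independent entries uniform in $[-\sigma,\sigma]$ for a constant $\sigma>0$. Then $X_j$ is $\rho^{j-1}$ times the $j$-th block of $B$. This is a bounded version of a standard prior in system identification [COL12].

Independent copies of this system form a smoothed stable mixture with common noise and constant $\kappa$. Moreover, *any* $k$ stable systems become smoothed, with $\kappa$ larger by a constant, when an independent copy is attached to each in parallel.

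### 2.2 Our Results

Define
$$\Lambda=\max\Big\{0,\ \lambda-\frac{d\log^2\ell}{8\beta}\Big\},\qquad\Psi=\frac{3\beta}{\pi^2d}\,\Lambda^2 .$$
Probabilities below are over both the systems and the data.

**Theorem 2.5 (Sample Complexity).** *Fix $\delta>0$. Consider a smoothed stable mixture and trajectories of length $\ell\ge\lambda^4$.*

*(a) Given $N\ge\exp(\Psi+\delta\lambda^2)$ trajectories, with probability $1-o(1)$ Algorithm 1 recovers all the systems and their weights to accuracy $\exp(-\lambda^{3/2})$, up to relabelling.*

*(b) Suppose the mixture has common noise and $1\le N\le\exp(\Psi-\delta\lambda^2)$. Consider any estimator that outputs $k$ sequences, even one that knows the weights and the distribution of the systems. With probability $1-o(1)$, it recovers fewer than $k/\lambda$ of the systems to accuracy $1/k$.*

**Theorem 2.6 (Spectral Algorithm).** *Algorithm 2 has the guarantee of Theorem 2.5(a) when $N\ge\exp(2\Psi+\delta\lambda^2)$. It runs in time $N\cdot\mathrm{poly}(k)$.*

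**Theorem 2.7 (Lower Bound without Common Noise).** *Let $\kappa$ be constant and $\log\ell=o(\sqrt\lambda)$. There is $c_1=c_1(m,p,\rho,\kappa)>0$ such that the conclusion of Theorem 2.5(b) holds for every smoothed stable mixture when $N\le\exp(c_1\lambda^2)$.*

**Scope.** We recover impulse responses. When a system has a well-conditioned realization, the Ho-Kalman algorithm converts its impulse response into $(A,B,C,D)$ [OO19, BLMY23]. Our bounds are tight up to a factor $\exp(o(\lambda^2))$, so they do not assert polynomial sample complexity when $\Lambda=0$. Algorithm 1 is an exhaustive search, and we do not know whether efficient algorithms need the factor 2 in Theorem 2.6.

## 3 Technical Overview

One trajectory measures each Markov parameter to accuracy about $\ell^{-1/2}$. It therefore resolves the first $j_0\approx(\log\ell)/(2\beta)$ lags and places its system in one of about $\exp(d\beta j_0^2/2)$ cells. A cell holds about $e^\Lambda$ systems.

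Within a cell we use moments of the later lags. Give lag $j_0+j$ the weight $j$. A monomial of weight $W$ takes about $\rho^{-2W}$ trajectories to estimate, and there are about $\exp(\pi\sqrt{2dW/3})$ monomials of weight at most $W$. Setting this count equal to $e^\Lambda$ gives $N=e^\Psi$.

For the lower bound, we show that the data depend essentially only on these moments. If there are many fewer than $k$ of them, they cannot describe $k$ independent systems.

The upper bound is harder. Once the monomials outnumber the systems in a cell, their values at those systems are robustly linearly independent (Lemma 7.2). This takes the place of joint non-degeneracy. But a Hankel matrix uses one copy of the monomials for its rows and another for its columns. That doubles $W$, and gives only Theorem 2.6.

To reach the threshold, we show that one copy, multiplied by quadratics, determines the mixture (Theorem 7.3). The proof uses later Markov parameters as a reserve of fresh randomness. A rival mixture that misses $t$ of the systems is described by $O(bt)$ numbers, where $b$ is the number of coordinates used so far. Each fresh coordinate imposes, in effect, $\Omega(t)$ constraints on the rival. So $O(b)$ fresh coordinates defeat all rivals at once. They enter the moments only quadratically, which adds $o(\lambda^2)$ to the weight.

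## 4 Related Work

Chen and Poor [CP22] gave the first guarantees for mixtures of LDS's, in a fully observed model with separation conditions. The tensor method of [BLMY23] removed those conditions. Rui and Dahleh [RD24] gave explicit rates for stable single-output systems, and Gong and Saxena [GS25] combined tensor initialization with EM. The rates in [RD24] also depend on a linear independence margin, so Claim 2.3 applies to them. For mixed linear regression, the joint law can now be learned in polynomial time [CQW27]. Learning the law does not identify the components, which is our task.

For Gaussian mixtures, smoothing gives polynomial algorithms in high dimension [BCMV14, ABGRV14] but not in low dimension [ABGRV14, RV17]. Stable systems lie between these cases, since their effective dimension grows with $\log N$. Our lower bound follows the moment-counting idea used by Regev and Vijayaraghavan [RV17], together with covers by moment matching as in [GV01]. The first term of (2) is the classical metric entropy of exponentially stable systems [ZO93]. Weighted sets of monomials like ours appear in the approximation of analytic functions [GO16].

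The leave-one-out argument in Lemma 7.2 follows [BCMV14], and Algorithm 2 is the usual whitening and diagonalization method (see [HK13]). Published robust uniqueness theorems [BCV14, BCMV14] split the modes of a tensor into groups and incur the doubling described above. For exact tensors, Casarotti and Mella [CM23] derive generic uniqueness close to the parameter count from independence of tangent spaces. Theorem 7.3 is in that spirit, but it needs error bounds and has a different proof. The decoupling step in that proof is due to Costello, Tao and Vu [CTV06].

## 5 Moment Statistics of Stable Systems

Sections 5–7 concern the upper bounds. We may shorten the trajectories so that $\log\ell=O(\sqrt\lambda)$ without changing $\Lambda$, and discard data so that $\log N=O(\lambda^2)$. Set
$$Q=\exp(\lambda^{3/2}),\qquad s=\lceil\lambda^{1.6}\rceil,\qquad K=\kappa\lambda^4,\qquad S=\Big\lfloor\frac{\ell}{3d(s+1)^2}\Big\rfloor\ge\lambda^{0.7}.$$
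Note that $k^{O(1)}=Q^{o(1)}$ and $Q^{O(1)}=\exp(o(\lambda^2))$. We represent a system by the vector $v\in[-1,1]^{d(s+1)}$ of entries of $X_j/(\kappa\rho^j)$ for $0\le j\le s$.

### 5.1 From Trajectories to Coins

The moment identity of [BLMY23] uses three disjoint time windows. We use many.

**Lemma 5.1.** *A trajectory of a stable system can be converted into three batches of $S$ random signs for each entry of $X_0,\dots,X_s$. Up to total variation error $e^{-\lambda^3}$, all these signs are independent, and a sign for the entry $X_j[a,a']$ has mean $X_j[a,a']/K$.*

*Proof.* Give each sign its own window of $s+1$ time steps. If the window starts at time $t$, let $Z=y_{t+j}[a]\,u_t[a']$. Clip $Z$ to $[-K,K]$ to get $\bar Z$, and draw a sign with mean $\bar Z/K$.

The input $u_t$ is independent of the pair consisting of $y_{t+j}-X_ju_t$ and the earlier signs. So the mean of $Z$ given the earlier signs is $X_j[a,a']$. Since $Z$ is a product of Gaussians with variances $O(\kappa^2)$ and $1$, we have $\mathbb E|Z-\bar Z|\le e^{-\Omega(\lambda^4)}$. Coupling the signs one at a time with independent ones fails with probability at most $\ell e^{-\Omega(\lambda^4)}$. ∎

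Since $Ne^{-\lambda^3}=o(1)$, we treat the signs as exactly independent given the system.

### 5.2 Features

Let $h=2K\lambda/\sqrt S$. Let $j_0$ be the largest $j\ge0$ with $\rho^j\ge h$, or $0$ if there is none. Then
$$j_0=\frac{\log\ell}{2\beta}+O(\log\lambda).$$
Put $L=\lceil\lambda^{1.1}\rceil$ and $c=\lceil\lambda^{0.1}\rceil$. Call the lags $1,\dots,j_0$ *resolved* and the lags $j_0+1,\dots,j_0+L$ *unresolved*. Let $\theta\in[-1,1]^b$ be the part of $v$ at all these lags, so $b=d(j_0+L)=O(\lambda^{1.1})$. Distances are in the sup norm.

**Resolved lags.** Let $X^{\rm res}$ list the entries of $X_1,\dots,X_{j_0}$. Let $\mathcal G$ be the set of points of $(h\mathbb Z)^{dj_0}$ within distance $h$ of the box $\{|X_j[a,a']|\le\kappa\rho^j\}$. Then $|\mathcal G|=k^{O(1)}$.

Multiplying the averages of one batch by $K$ gives an estimate of $X^{\rm res}$. For $g\in\mathcal G$, let $\chi_g(\theta)$ be the probability that this estimate is within $2h$ of $g$. If $j_0=0$, there is a single $g$ and $\chi_g=1$. The function $\chi_g$ is a product of binomial probabilities and is $\ell$-Lipschitz. By Hoeffding's inequality,
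$$\chi_g\ge\tfrac12\ \text{ if }\|X^{\rm res}-g\|_\infty\le h,\qquad\chi_g\le e^{-\lambda^2}\ \text{ if }\|X^{\rm res}-g\|_\infty>3h. \tag{3}$$

**Unresolved lags.** Give each coordinate at lag $j_0+j$ the weight $j$. Let $\mathcal A_W$ be the set of monomials in the unresolved coordinates that have total weight at most $W$ and all exponents less than $c$. Their degree is at most $cb=O(\lambda^{1.2})$.

**Fact 5.2.** *Suppose there are $d$ variables of each positive integer weight. The number $\mathcal P_d(W)$ of monomials of weight at most $W$ satisfies*
$$\log\mathcal P_d(W)=\pi\sqrt{2dW/3}+O(\log(W+2)).$$

*Proof.* Such a monomial is a $d$-tuple of partitions of total size at most $W$. The number of partitions of $n$ is $\exp(\pi\sqrt{2n/3}+O(\log(n+2)))$ [HR18]. There are at most $(W+1)^d$ choices of sizes, and by concavity nearly equal sizes are best. ∎

**Lemma 5.3.** *Uniformly for $W=O(\lambda^2)$, we have $\log|\mathcal A_W|=\pi\sqrt{2dW/3}+o(\lambda)$.*

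*Proof.* Each monomial counted by $\mathcal P_d(W)$ is the product of a member of $\mathcal A_W$, a $c$-th power, and at most $W/L$ variables of weight above $L$. Hence
$$|\mathcal A_W|\le\mathcal P_d(W)\le|\mathcal A_W|\cdot\mathcal P_d(W/c)\cdot(dW+1)^{W/L}=|\mathcal A_W|\,e^{o(\lambda)}.\qquad∎$$

Let $k'=\exp(\Lambda+\lambda^{0.6})$, and let $W$ be the least integer with $|\mathcal A_W|>k'(b+1)^{15}$. By Lemma 5.3,
$$2\beta W=\Psi+o(\lambda^2). \tag{4}$$
A *feature* is a product $\phi(\theta)=\chi_g(\theta)\,\theta^\alpha$ with $g\in\mathcal G$ and $\theta^\alpha\in\mathcal A_W$. There are $k^{O(1)}$ features, all bounded by $1$. Write $\mu=\sum_iw_i\delta_{v_i}$ and $\mu(f)=\sum_iw_if(v_i)$.

**Lemma 5.4 (Estimating the Moments).** *Fix constants $C,\delta>0$. Let $\phi,\phi'$ range over features and $\psi$ over monomials in $v$ of degree at most $2$. With probability $1-o(1)$, we can estimate to within $Q^{-C}$:*

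- *all $\mu(\phi\psi)$, from $\exp(\Psi+\delta\lambda^2)$ trajectories;*
- *all $\mu(\phi\phi'\psi)$, from $\exp(2\Psi+\delta\lambda^2)$ trajectories.*

*Proof.* A sign at lag $j$ has mean $\lambda^{-4}\rho^j$ times the corresponding coordinate of $v$. From the first batch, take the indicator that defines $\chi_g$ and one distinct sign for each factor of $\theta^\alpha$. From the third batch, take one distinct sign for each factor of $\psi$. The product lies in $[-1,1]$ and has mean $\omega\,\mu(\phi\psi)$, where $\omega$ is known and
$$\omega\ge\rho^{W+j_0cb+2s}\,\lambda^{-4(cb+2)}=\rho^We^{-o(\lambda^2)}.$$
Now apply Hoeffding's inequality, a union bound and (4). For $\phi\phi'\psi$, use the second batch for $\phi'$. This replaces $\rho^W$ by $\rho^{2W}$. ∎

## 6 Algorithm

Let $\epsilon=Q^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. Both algorithms return pairs $(\hat w_i,\hat v_i)$. We rescale $\hat v_i$ to get $\hat X_0,\dots,\hat X_s$, and set $\hat X_j=0$ for $j>s$.

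> **Algorithm 1 (Moment Matching)**
>
> **Input:** $N$ trajectories and the parameters $k,\rho,\kappa$.
>
> **Operation:**
> 1. Estimate every $\mu(\phi\psi)$ to within $\epsilon^{16}/4$.
> 2. Search a fine grid for a probability measure with $k$ atoms in $[-1,1]^{d(s+1)}$ that matches all the estimates to within $\epsilon^{16}/2$.
>
> **Output:** Its weights and atoms.

For the second algorithm, let $\vec\phi$ be the vector of all features, and define the generalized Hankel matrices $H_\psi=\mu(\psi\,\vec\phi\,\vec\phi^{\,\top})$.

> **Algorithm 2 (Spectral Recovery)**
>
> **Input:** $N$ trajectories and the parameters $k,\rho,\kappa$.
>
> **Operation:**
> 1. Form symmetric estimates $\hat H_\psi$ with entrywise error $\epsilon$, for $\psi=1$ and for each coordinate $\psi$ of $v$.
> 2. Let $U\Sigma U^\top$ be the top-$k$ eigendecomposition of $\hat H_1$. For each coordinate $\psi$, set $M_\psi=\Sigma^{-1/2}U^\top\hat H_\psi U\Sigma^{-1/2}$.
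> 3. Combine the $M_\psi$ with independent coefficients uniform in $[-1,1]$. Compute unit eigenvectors $q_1,\dots,q_k$ of the result.
> 4. Set $\hat v_i=(q_i^\top M_\psi q_i)_\psi$, clipped to the cube, and $\hat w_i=q_i^\top\Sigma q_i/\|\vec\phi(\hat\theta_i)\|_2^2$.
>
> **Output:** The pairs $(\hat w_i,\hat v_i)$.

## 7 Analysis

In this section, the exponents hidden in $Q^{O(1)}$ do not depend on $C_0$.

### 7.1 Isolating the Components

**Lemma 7.1 (Anti-concentration).** *Let $\Pi$ be a polynomial in $n$ variables, of degree at most $c$ in each, whose largest coefficient has absolute value $1$. Let $\xi\in[-1,1]^n$ be random, with each coordinate having density at most $\kappa^2$ given the earlier ones. Then $\mathbb E|\Pi(\xi)|^{-1/(2c)}\le(10\kappa^2)^n$.*

*Proof.* First let $\Pi(x)=a\prod_l(x-r_l)$ be univariate, and let $\|\Pi\|$ be its largest absolute coefficient. Then $\|\Pi\|\le2^c|a|\prod_l\max(1,|r_l|)$. For $|x|\le1$ we also have
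$$\frac{|x-r|}{\max(1,|r|)}\ge\tfrac12\min(1,|x-\operatorname{Re}r|).$$
So $|\Pi(x)|\ge4^{-c}\|\Pi\|\prod_l\min(1,|x-\operatorname{Re}r_l|)$. For every real $y$, we have $\mathbb E\min(1,|\xi-y|)^{-1/2}\le5\kappa^2$. Hölder's inequality then gives
$$\mathbb E|\Pi(\xi)|^{-1/(2c)}\le10\kappa^2\|\Pi\|^{-1/(2c)}.$$

In general, apply this to the last variable given the others. Bound $\|\Pi\|$ from below by the coefficient of a power of that variable which occurs in a largest term of $\Pi$, and induct. ∎

**Lemma 7.2 (Isolating Functions).** *With probability $1-o(1)$ there are linear combinations of features $f_1,\dots,f_k$, determined by $\theta_1,\dots,\theta_k$, with the following properties. The coefficients of $f_i$ have $\ell_1$-norm at most $Q^{1/2}$, and $f_i(\theta_i)=1$. For $i'\ne i$ and every $\theta$ in the cube within $1/Q$ of $\theta_{i'}$,*
$$|f_i(\theta)|\le Q\max\{\|\theta-\theta_{i'}\|_\infty^{16},\ e^{-\lambda^2}\}. \tag{5}$$

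*Proof.* Call a system a *neighbour* of $g$ if its $X^{\rm res}$ is within $4h$ of $g$. By smoothness, the expected number of neighbours is at most
$$k\prod_{j=1}^{j_0}(8h\kappa\rho^{-j})^d\le k(8\kappa)^{dj_0}e^{-d\beta j_0(j_0-1)/2}\le e^{\Lambda+O(\sqrt\lambda\log\lambda)}\le k'/6.$$
By a Chernoff bound, every $g$ has at most $k'$ neighbours, except with probability $|\mathcal G|2^{-k'}=o(1)$.

Fix $i$. Condition on all the other $\theta_{i'}$ and on the resolved part of $\theta_i$. Choose $g$ within $h$ of $X_i^{\rm res}$, and assume it has at most $k'$ neighbours.

Ask for a polynomial $\Pi\in\operatorname{span}\mathcal A_W$ whose derivatives of orders $0$ through $15$ vanish at every neighbour of $g$ other than $i$. This imposes at most $k'(b+1)^{15}<|\mathcal A_W|$ linear conditions. So there is a solution with largest coefficient $1$, chosen without looking at the unresolved part of $\theta_i$. By Lemma 7.1 and Markov's inequality,
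$$\Pr\big[|\Pi(\theta_i)|\le Q^{-1/4}\big]\le Q^{-1/(8c)}(10\kappa^2)^b\le k^{-2}.$$

Outside this event, put $f_i=\chi_g\Pi/(\chi_g(\theta_i)\Pi(\theta_i))$. By (3), its coefficients have $\ell_1$-norm at most $2|\mathcal A_W|Q^{1/4}\le Q^{1/2}$. If $i'$ is a neighbour of $g$, Taylor's theorem gives
$$|f_i(\theta)|\le Q^{1/2}\big(cb\,\|\theta-\theta_{i'}\|_\infty\big)^{16}.$$
Otherwise (3) gives $\chi_g(\theta)\le e^{-\lambda^2}$, because $\kappa/Q\le h$. In both cases (5) holds. A union bound over $i$ completes the proof. ∎

It follows that each $f_i$ is bounded by $Q$ and is $Q$-Lipschitz. Also, (5) shows that the $\theta_i$ are more than $1/Q$ apart.

### 7.2 Recovering the Systems Spectrally

*Proof of Theorem 2.6.* Lemma 5.4 supplies the estimates in Step 1. Let $O$ have columns $\sqrt{w_i}\,\vec\phi(\theta_i)$, so that
$$H_\psi=O\operatorname{diag}(\psi(v_i))\,O^\top.$$
The matrix $(f_i(\theta_{i'}))$ is entrywise within $Qe^{-\lambda^2}$ of the identity. With the coefficient bound and $w_i\ge k^{-10}$, this gives $\sigma_k(O)\ge1/Q$. Also $\|O\|\le k^{O(1)}$ and $\|\vec\phi(\theta_i)\|_2\ge Q^{-1/2}$.

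Write $\approx$ for equality up to $Q^{O(1)}\epsilon$. By Weyl's inequality, $\Sigma\succeq I/(2Q^2)$. The square matrix $Y=\Sigma^{-1/2}U^\top O$ therefore satisfies $YY^\top\approx I$. So $Y\approx Y_0$ for an orthogonal matrix $Y_0$, and
$$M_\psi\approx Y_0\operatorname{diag}(\psi(v_i))\,Y_0^\top.$$
The $v_i$ are $1/Q$ apart, so with probability at least $1-k^2/Q$ the random linear form in Step 3 separates them by $Q^{-2}$. By the Davis–Kahan theorem, $q_i\approx\pm Y_0e_i$ after relabelling. Hence $\hat v_i\approx v_i$.

For the weights, note that $\|(I-UU^\top)O\|^2\le2\|\hat H_1-H_1\|$. Therefore
$$q_i^\top\Sigma q_i\approx\|U^\top Oe_i\|_2^2\approx w_i\|\vec\phi(\theta_i)\|_2^2,$$
and $\hat w_i\approx w_i$. For large $C_0$, all errors are below $1/Q$ after rescaling. The omitted Markov parameters have norm at most $\kappa\rho^s\le1/Q$. All matrices have size $k^{O(1)}$, which gives the running time. ∎

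### 7.3 Recovering the Systems at the Threshold

**Theorem 7.3 (Uniqueness).** *With probability $1-o(1)$, the following holds for every probability measure $\mu'=\sum_{j=1}^kw_j'\delta_{v_j'}$ on the cube. Suppose that $|\mu(\phi\psi)-\mu'(\phi\psi)|\le\epsilon^{16}$ for all features $\phi$ and all monomials $\psi$ of degree at most $2$. Then, after relabelling, $|w_i-w_i'|$ and $\|v_i-v_i'\|_\infty$ are at most $4Q^2\epsilon$ for all $i$.*

We use the following lemma, proved in Appendix A. The symbol $\circ$ denotes the entrywise product.

**Lemma 7.4 (Rigidity).** *Let $1\le t\le Q$ and $0<\nu,\Delta\le1$. Let $J\in\mathbb R^{t\times t}$ and $a,a'\in\mathbb R^t$ have entries bounded by $Q^2$, with $|a_i-a_j'|\ge\Delta$ for all $i,j$. Let $E$ be the set of $\xi\in[-1,1]^t$ for which some $\xi'\in[-1,1]^t$ satisfies*
$$\|J\xi'-\xi\|_\infty\le\nu,\qquad\|J(\xi'\circ\xi')-\xi\circ\xi\|_\infty\le\nu,\qquad\|J(a'\circ\xi')-a\circ\xi\|_\infty\le\nu .$$
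*Then $\operatorname{vol}(E)\le Q^{O(t)}\big(\nu^{1/192}+\nu^{1/16}\Delta^{-1/2}\big)^t$.*

*Proof of Theorem 7.3.* Condition on $\theta_1,\dots,\theta_k$ satisfying Lemma 7.2. Call the next $500(b+1)$ coordinates of $v$ *fresh*. Their lags are $O(\lambda^{1.1})\le s_0$, so each has density at most $\kappa^2$ given the earlier ones.

Let $\mu'$ match the moments. Call system $i$ *missed* if no $\theta_j'$ is within $\epsilon$ of $\theta_i$. Call atom $j$ *stray* if $\theta_j'$ is within $\epsilon$ of no $\theta_i$. Let $I$ be the set of missed systems and $t=|I|$. The $\epsilon$-balls around the $\theta_i$ are disjoint, so at most $t$ atoms are stray. We first rule out $t\ge1$.

*Step 1: equations for the missed systems.* Let $i\in I$. We have $|\mu(f_i\psi)-\mu'(f_i\psi)|\le Q\epsilon^{16}$. By (5), $|f_i|\le Q\epsilon^{16}$ at every other system and at every atom that is not stray. Thus
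$$\Big|w_i\psi(v_i)-\sum_{j\text{ stray}}w_j'f_i(\theta_j')\psi(v_j')\Big|\le3Q\epsilon^{16}.$$
Taking $\psi=1$ shows that a stray atom exists. Add copies of it with weight zero until there are exactly $t$ stray atoms.

Round each stray $(\theta_j',w_j')$ towards zero to multiples of $\epsilon^{16}$, giving $(\tilde\theta_j,\tilde w_j)$. Let $\tilde v_j$ be $v_j'$ with $\tilde\theta_j$ in place of $\theta_j'$, and put $J_{ij}=\tilde w_jf_i(\tilde\theta_j)/w_i$. Then $|J_{ij}|\le Q^2$ and
$$\Big|\psi(v_i)-\sum_jJ_{ij}\psi(\tilde v_j)\Big|\le Q^4\epsilon^{16}\qquad(i\in I). \tag{6}$$
Call $(I,(\tilde\theta_j,\tilde w_j)_{j\le t})$ the *configuration* of $\mu'$. It determines $J$. The number of configurations of size $t$ is at most
$$k^t(3\epsilon^{-16})^{(b+1)t}\le\epsilon^{-17(b+1)t}.$$

*Step 2: each configuration is unlikely.* Fix a configuration with $\|\theta_i-\tilde\theta_j\|_\infty\ge\epsilon/2$ for all $i,j$. Only these can arise. Put $\Delta=\epsilon/(4t^2)$. For a uniform $e\in[-1,1]^b$, each of the $t^2$ events $|\langle e,\theta_i-\tilde\theta_j\rangle|<\Delta$ has probability at most $1/(2t^2)$. Fix an $e$ that avoids them all, and set $a_i=\langle e,\theta_i\rangle$ and $a_j'=\langle e,\tilde\theta_j\rangle$.

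Let $E$ be the set in Lemma 7.4 with $\nu=Q^5\epsilon^{16}$. It does not depend on the fresh coordinates. Consider one fresh coordinate, with values $\xi$ on the missed systems and $\xi'$ on the stray atoms. Apply (6) to this coordinate, to its square, and to its products with the coordinates of $\theta$. This shows that $\xi\in E$.

Given the earlier coordinates of all the systems, the event $\xi\in E$ has probability at most
$$\kappa^{2t}\operatorname{vol}(E)\le\big(Q^{O(1)}\epsilon^{1/12}\big)^t\le\epsilon^{t/24}$$
when $C_0$ is large. It must occur for all $500(b+1)$ fresh coordinates, which has probability at most $\epsilon^{20(b+1)t}$. Summing over configurations and over $t\ge1$ gives at most $\epsilon$. Outside this event, no matching $\mu'$ misses a system.

*Step 3: no system is missed.* Each of the $k$ balls now contains exactly one atom, and we label the atoms accordingly. By (5),
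$$|w_i\psi(v_i)-w_i'f_i(\theta_i')\psi(v_i')|\le3Q\epsilon^{16}.$$
Since $|f_i(\theta_i')-1|\le Q\epsilon$, we get $|w_i\psi(v_i)-w_i'\psi(v_i')|\le2Q\epsilon$. Take $\psi=1$ and then each coordinate of $v$, and use $w_i\ge1/Q$. ∎

*Proof of Theorem 2.5(a).* By Lemma 5.4, Step 1 of Algorithm 1 succeeds with probability $1-o(1)$. A fine rounding of $\mu$ is then feasible in Step 2, and every feasible measure satisfies the hypothesis of Theorem 7.3. For large $C_0$, the rescaled errors are below $1/Q$, and so are the omitted Markov parameters. ∎

## 8 Lower Bounds

### 8.1 What the Data Can See

For a probability density $P$, write $\|f\|_P^2=\int|f|^2/P$. We work with this norm because a bound in total variation would lose a factor of 2 in the exponent.

**Fact 8.1.** *Let $P$ be the standard Gaussian density. Let $P'$ be the Gaussian density formula with complex mean $\zeta$ and complex symmetric covariance $I+E$. If $\|\zeta\|_2$ and $\|E\|_F$ are below a small absolute constant, then $\|P'\|_P\le2$.*

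*Proof.* Put $Z=(I+E)^{-1}-I$. Gaussian integration gives
$$\|P'\|_P^2=|\det(I+Z)|\,\det(I+2\operatorname{Re}Z)^{-1/2}\,e^{O(\|\zeta\|_2^2)}.$$
The terms $\operatorname{Re}\operatorname{tr}Z$ cancel in the logarithm, which is therefore $O(\|Z\|_F^2+\|\zeta\|_2^2)$. ∎

**Definition 8.2 (Regular Family).** Fix constants $d'$ and $\varrho\in(0,1)$. Consider densities $P_\vartheta$ indexed by a set of sequences $\vartheta=(\vartheta_0,\dots,\vartheta_{\ell-1})$, where $\vartheta_j\in\mathbb R^{d'}$ and $\|\vartheta_j\|_\infty\le K_0\varrho^j$ with $K_0=\lambda^{O(1)}$. The family is *$(d',\varrho)$-regular* if there is $r_0=\ell^{-1/2}\lambda^{-O(1)}$ with the following property. Around each index $\vartheta$, the formula for $P_{\vartheta'}$ is holomorphic on the complex ball $\|\vartheta'-\vartheta\|_1\le r_0$, and $\|P_{\vartheta'}\|_{P_\vartheta}\le2$ on that ball.

**Lemma 8.3 (Few Visible Moments).** *Let $\log\ell=O(\sqrt\lambda)$ and $W=O(\lambda^2)$. The mixtures of a $(d',\varrho)$-regular family can be split into $\exp(O(M\lambda^3))$ classes, where*
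$$\log M\le\frac{d'\log^2\ell}{8\log(1/\varrho)}+\pi\sqrt{2d'W/3}+o(\lambda),$$
*so that any two mixtures $P,P'$ in one class satisfy $\int(P-P')^2/(P+P')\le\varrho^{2W}e^{O(\lambda)}$.*

*Proof.* Call the coordinates of lag at most $\lambda^3$ *active*. Let $n_0$ be their number and put $r=r_0/(4n_0)$. Let $j_1\ge0$ be the least integer with $2K_0\varrho^{j_1}\le r$, so that
$$j_1=\frac{\log\ell}{2\log(1/\varrho)}+O(\log\lambda).$$
Cut each coordinate of lag at most $j_1$ into intervals of length $\varrho r$. The number of resulting cells is at most
$$\prod_{j=0}^{j_1}\big(2\varrho^{\,j-j_1-1}\big)^{d'}=\exp\Big(\frac{d'\log^2\ell}{8\log(1/\varrho)}+o(\lambda)\Big). \tag{7}$$

Give a coordinate at lag $j$ the weight $\max(1,j-j_1)$. Within a cell, a coordinate of weight $n$ varies by at most $r\varrho^n$. So cells have $\ell_1$-diameter at most $r_0/3$.

Fix an index $\vartheta^*$ in a nonempty cell, and let $\|\cdot\|$ be the norm $\|\cdot\|_{P_{\vartheta^\circ}}$ for any index $\vartheta^\circ$ in that cell. Cauchy's estimates give two facts:

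- For $\vartheta$ in the cell, replacing its inactive coordinates by those of $\vartheta^*$ changes $P_\vartheta$ by $e^{-\Omega(\lambda^3)}$ in norm.
- The Taylor coefficients $c_\alpha$ at $\vartheta^*$, in the active coordinates of $(\vartheta-\vartheta^*)/r$, satisfy $\|c_\alpha\|\le2$.

A monomial of weight $n$ in these scaled coordinates is at most $\varrho^n$ in absolute value on the cell. There are at most $(n+1)^{d'(j_1+1)}\mathcal P_{d'}(n)$ monomials of weight at most $n$. Summing over $n>W$ with Fact 5.2 gives
$$\Big\|P_\vartheta-\sum_{\operatorname{wt}(\alpha)\le W}c_\alpha\Big(\frac{\vartheta-\vartheta^*}{r}\Big)^\alpha\Big\|\le\tau,\qquad\tau=\varrho^We^{O(\lambda)}.$$

For a mixing measure, record the integral over each cell of each monomial in this sum. These are $M$ numbers in $[-1,1]$, with $M$ as stated. Define the classes by rounding them to multiples of $\delta_0=e^{-\lambda^3}$.

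Take two mixing measures in one class, and a cell on which their combined mass is $\omega>0$. Let $F_-$ and $F_+$ be the contributions of this cell to $P-P'$ and $P+P'$. In each of the norms above, $\|F_-\|\le2M\min(\delta_0,\omega)+\tau\omega$. Since $F_+/\omega$ is an average of densities from the cell, Jensen's inequality gives
$$\int\frac{F_-^2}{F_+}\le\frac{(2M\min(\delta_0,\omega)+\tau\omega)^2}{\omega}\le8M^2\delta_0+2\tau^2\omega.$$
By Cauchy–Schwarz, $\int(P-P')^2/(P+P')$ is at most the sum of these terms over the cells. That sum is at most $8M^3\delta_0+4\tau^2$, and $M=k^{O(1)}$. ∎

**Lemma 8.4.** *Consider a smoothed stable mixture. Suppose that, almost surely, the law of a trajectory is within total variation $e^{-\lambda^3}$ of a mixture from one fixed $(d',\varrho)$-regular family. Suppose also that Lemma 8.3 applies with $M\le k^{1-\Omega(1)}$, and that $N\le\varrho^{-2W}e^{-\Omega(\lambda^2)}$. Then the conclusion of Theorem 2.5(b) holds.*

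*Proof.* Choose a representative of each class. The divergence in Lemma 8.3 bounds the squared Hellinger distance, which is subadditive over samples. So replacing the data by samples from the representative of their class changes the success probability by $o(1)$.

Now fix any list of $k$ sequences. By smoothness of $X_1,X_2,X_3$, the list recovers a given system to accuracy $1/k$ with probability at most
$$k\,(2\kappa\rho^{-3}/k)^{3d}\le k^{-3/2}.$$
The systems are independent, so the list recovers at least $t=\lceil k/\lambda\rceil$ of them with probability at most $\binom kt k^{-3t/2}\le e^{-k/2}$.

For each fixed class, run the estimator on samples from its representative. The resulting list is independent of the systems, so the same bound applies. A union bound over the $e^{o(k)}$ classes completes the proof. ∎

### 8.2 Proofs of the Lower Bounds

Stack the trajectory as $y=Tu+\text{noise}$, where $T$ is block Toeplitz in the Markov parameters and $\|T\|=O(\kappa)$. If the noise has covariance $\Xi$, then $(u,y)$ has covariance
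$$\begin{pmatrix}I&T^\top\\T&TT^\top+\Xi\end{pmatrix}. \tag{8}$$
Whenever $\Xi\succeq I/2$, the inverse of (8) has norm $O(\kappa^2)$. In model (1), the observation noise ensures that $\Xi\succeq I$.

*Proof of Theorem 2.5(b).* Take $\vartheta_j=X_j$, with $\Xi$ fixed. A complex change of $\ell_1$-norm $r$ in $\vartheta$ changes $T$ by at most $\sqrt\ell\,r$ in Frobenius norm. After whitening, it changes (8) by $O(\kappa^3\sqrt\ell\,r)$, provided $r\le\ell^{-1/2}$. By Fact 8.1, the family is $(d,\rho)$-regular.

Since $N\ge1$, we have $\Psi\ge\delta\lambda^2$. So $\Lambda=\Omega(\lambda)$ and $\log\ell=O(\sqrt\lambda)$. Take
$$W=\Big\lfloor\frac{\Psi-\delta\lambda^2/2}{2\beta}\Big\rfloor.$$
Then $\pi\sqrt{2dW/3}\le\Lambda-\Omega(\lambda)$, so $M\le k^{1-\Omega(1)}$. Also $N\le\rho^{-2W}e^{-\Omega(\lambda^2)}$. Lemma 8.4 applies. ∎

*Proof of Theorem 2.7.* Now $\Xi$ depends on the system, and we must describe it with a bounded number of parameters per lag. Put $O_j=CA^j$. Adding and subtracting the effect of process noise from the infinite past gives
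$$\Xi=I+\operatorname{Toep}(R)-\Gamma,\qquad R_j=\sum_{n\ge0}O_{n+j}O_n^\top,\qquad\Gamma_{t,t'}=\sum_{n\ge1}O_{t+n}O_{t'+n}^\top .$$
Here $\operatorname{Toep}(R)$ is the symmetric block Toeplitz matrix with blocks $R_j$. Stability gives $\|R_j\|=O(\rho^j)$ and $\|\Gamma_{t,t'}\|=O(\rho^{t+t'})$.

The array $\Gamma$ has too many entries, so we trade most of it for a random mean. For a constant $t_0$, let $\Gamma^\circ$ keep only the blocks with $t,t'\ge t_0$. Let $V$ be block diagonal, with $t$-th block $\rho^tI$ for $t\ge t_0$ and zero otherwise. On the times $t\ge t_0$, the matrix $V^{-1/2}\Gamma^\circ V^{-1/2}$ has Frobenius norm $O(\rho^{t_0})$. So a large constant $t_0$ gives $\Gamma^\circ\preceq V\preceq I/2$.

Set $\Xi'=\Xi+\Gamma^\circ-V$. Since $\Gamma^\circ\succeq0$, we have $\Xi'\succeq I/2$. The noise is distributed as the sum of independent vectors $\zeta\sim\mathcal N(0,V-\Gamma^\circ)$ and $\mathcal N(0,\Xi')$. Except with probability $e^{-\lambda^3}$, we have $\|\zeta_j\|_\infty\le\lambda^2\rho^{j/2}$ for all $j$.

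Given $\zeta$, the trajectory is Gaussian with mean $(0,\zeta)$ and covariance (8), with $\Xi'$ in place of $\Xi$. Let $\vartheta_j$ list the distinct entries of $X_j$, $R_j$, $\zeta_j$, and the blocks $\Gamma_{j,t}$ with $t\le\min(j,t_0-1)$. This is a constant number $d'$ of parameters per lag. The quantities $T$, $\Xi'$ and $\zeta$ are affine in these parameters, and each parameter occurs in $O(\ell)$ entries.

By Fact 8.1, the family is $(d',\sqrt\rho)$-regular. Since $\log^2\ell=o(\lambda)$, taking $W$ to be a small constant times $\lambda^2$ gives $M\le\sqrt k$. Lemma 8.4 applies when $c_1$ is small enough. ∎

### 8.3 Bayes Optimal Clustering

The cells also show that, when $\Lambda=\Omega(\lambda)$, our algorithms learn mixtures that cannot be clustered.

**Corollary 8.5.** *Suppose the weights are equal, the noise is common and $\Lambda>0$. Even if all the systems are known, no rule labels a trajectory correctly with probability above $e^{-\Lambda/2+o(\lambda)}$.*

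*Proof.* The best success probability is $\frac1k\int\max_iP_i$. If a cell holds $n$ systems, Cauchy–Schwarz bounds the integral of their maximum by
$$\Big(\sum_i\|P_i\|_{P_{\vartheta^*}}^2\Big)^{1/2}\le2\sqrt n.$$
By (7), there are at most $ke^{-\Lambda+o(\lambda)}$ cells. Sum over them and apply Cauchy–Schwarz again. ∎

## A Appendix

### A.1 Proof of the Rigidity Lemma

We prove Lemma 7.4. Either $J$ mixes many coordinates, in which case it rarely commutes with squaring, or it is a low-rank matrix plus about one entry per row. In the second case, the third inequality confines $\xi$ near a subspace.

Let $\sigma=\nu^{1/8}$. Choose a set $R$ of rows and disjoint sets $U,V$ of columns, all of a common size $q\ge0$, to maximize
$$\sigma^{-2q}\,\big|\det J[R,U]\,\det J[R,V]\big| .$$
The empty choice has value $1$, so the product of the determinants is at least $\sigma^{2q}$ in absolute value.

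**Case 1: $q\ge t/12$.** Let $\Phi(z)=J(z\circ z)-(Jz)\circ(Jz)$. Every witness $\xi'$ for a point of $E$ has $\|\Phi(\xi')\|_\infty\le4\nu$. Tile $\mathbb R^t$ by cubes of side $\nu$. Any tile that contains a witness lies inside
$$E'=\{z\in[-2,2]^t:\|\Phi(z)\|_\infty\le\nu'\},\qquad\nu'=Q^{O(1)}\nu.$$
The points $\xi$ whose witness lies in one tile are contained in a cube of side $Q^{O(1)}\nu$. Hence $\operatorname{vol}(E)\le Q^{O(t)}p_0$, where $p_0$ is the probability that a uniform $z\in[-2,2]^t$ lies in $E'$.

Write $z=x+y$, with $x$ supported on $U$ and $y$ on its complement. Let $x',y'$ be independent copies. By Cauchy–Schwarz, applied twice, the four points $x+y$, $x'+y$, $x+y'$ and $x'+y'$ all lie in $E'$ with probability at least $p_0^4$. Because the supports are disjoint,
$$\Phi(x+y)-\Phi(x'+y)-\Phi(x+y')+\Phi(x'+y')=-2\,J(x-x')\circ J(y-y').$$

On this event, for each $i\in R$, the pair $\big((J(x-x'))_i,\,(J(y-y'))_i\big)$ has entries bounded by $Q^{O(1)}$ and product bounded by $2\nu'$. It therefore lies in a fixed planar set of area $Q^{O(1)}\sqrt\nu$.

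Condition on $x'$, $y'$ and the coordinates of $y$ outside $V$. By the determinant bound, the $q$ pairs have joint density at most $\sigma^{-2q}$. So
$$p_0^4\le Q^{O(t)}(\sqrt\nu/\sigma^2)^q=Q^{O(t)}\nu^{q/4},$$
and $p_0\le Q^{O(t)}\nu^{t/192}$.

**Case 2: $q<t/12$.** Let $\mathcal S$ be the span of the rows of $J$ in $R$ and the basis vectors $e_l$ for $l\in U\cup V$. Then $\dim\mathcal S\le3q$. Define the Schur complement
$$J^U=J-J[\cdot,U]\,J[R,U]^{-1}J[R,\cdot],$$
and define $J^V$ in the same way. Each row of $J$ differs from the same row of $J^U$, and of $J^V$, by an element of $\mathcal S$.

Take $i\notin R$ and distinct $l,l'\notin U\cup V$. Adding $i,l,l'$ to $R,U,V$ multiplies the objective by $|J^U_{il}J^V_{il'}|/\sigma^2$. By maximality,
$$|J^U_{il}J^V_{il'}|\le\sigma^2.$$
So if row $i$ of $J^U$ has two entries outside $U\cup V$ that exceed $\sigma$ in absolute value, then row $i$ of $J^V$ has none. In either case one of the two rows has at most one such entry. Therefore every row of $J$, including those in $R$, can be written as
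$$J_i=s_i+c_ie_{l(i)}+r_i,\qquad s_i\in\mathcal S,\quad\|r_i\|_\infty\le\sigma.$$

Take coordinate $i$ of the third inequality in the lemma, and subtract $a'_{l(i)}$ times coordinate $i$ of the first. The term in $c_i$ cancels, leaving
$$\Big|(a_i-a'_{l(i)})\,\xi_i-\langle s_i,a'\circ\xi'\rangle+a'_{l(i)}\langle s_i,\xi'\rangle\Big|\le Q^{O(1)}\sigma.$$
The inner products are fixed linear functions of the projections of $\xi'$ and $a'\circ\xi'$ onto $\mathcal S$. Since $|a_i-a'_{l(i)}|\ge\Delta$, the set $E$ lies within distance $\delta_1=Q^{O(1)}\sigma/\Delta$ of a fixed subspace of dimension at most $6q<t/2$.

If $\delta_1\le1$, integrating along this subspace and its orthogonal complement gives
$$\operatorname{vol}(E)\le(2\sqrt t)^t\,\delta_1^{t/2}=Q^{O(t)}\big(\nu^{1/16}\Delta^{-1/2}\big)^t.$$
If $\delta_1>1$, the same bound holds because $\operatorname{vol}(E)\le2^t$. ∎
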